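\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Tight Coreset Size Formula for $k$-Means and $k$-Median in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a power of $\log(k/\eps)$, the optimal size of an $\eps$-coreset for $k$-median ($z=1$) and $k$-means ($z=2$) in $\R^d$, simultaneously for all $k\ge2$, $d$ and $\eps$. The size is
\[
k\cdot\eps^{-\max\{1,\,2d/(d+3)\}}\cdot\min\{d,\ k^{2/(z+2)},\ \eps^{-2}\}^{z/2},
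\]
and no hidden factor depends on $d$. In particular, the rate $\eps^{-2}$ is already unavoidable in dimension $\log(1/\eps)$. Beyond that dimension, the size grows like $d$ for $k$-means and like $\sqrt d$ for $k$-median until it reaches the dimension-free bounds.
\end{abstract}

\section{Introduction}

This paper determines how the size of a clustering coreset depends on the dimension of the data. Huang, Huang, Huang and Wu \cite[Question 1]{HHHW} asked for the tight size in small dimension, and they left a gap throughout the range $1<d\ll\eps^{-2}$. We close it for all $k\ge2$, up to logarithmic factors.

The answer has three consequences for data summarization:
\begin{itemize}
\item sampling rates can be beaten in low dimension without paying a factor exponential in $d$;
\item this advantage disappears by dimension $\log(1/\eps)$;
\item the factor $d$ in the familiar bound $\tilde O(kd/\eps^2)$ for $k$-means is necessary whenever that bound is better than the dimension-free ones and $d\ge\log(1/\eps)$.
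\end{itemize}

Let $P\subset\R^d$ be a finite set with positive weights $w$, and let $z\in\{1,2\}$. The cost of a nonempty set $C\subset\R^d$ of at most $k$ centers is
\[
\cost(P,C)=\sum_{x\in P}w(x)\dist(x,C)^z .
\]
We write $\cost(C)$ when $P$ is understood. A \emph{dataset} is a finite multiset, that is, a set with integer weights.

\begin{definition}\cite{HHHW}
An \emph{$\eps$-coreset} of $P$ is a subset $S\subseteq P$ with new nonnegative weights such that $|\cost(S,C)-\cost(P,C)|\le\eps\cost(P,C)$ for every set $C$ of at most $k$ centers.
\end{definition}

Let $N_z(k,d,\eps)$ be the least $N$ such that every dataset in $\R^d$ has an $\eps$-coreset with at most $N$ points. Throughout, $k\ge2$, $0<\eps\le1/2$, and
\[
\Lambda=\log\frac{2k}{\eps},\qquad
\gamma=\max\Big\{1,\frac{2d}{d+3}\Big\},\qquad
D=\min\{d,\ k^{2/(z+2)},\ \eps^{-2}\}.
\]
Logarithms are natural. The symbols $O$, $\Omega$, $\lesssim$ and $\gtrsim$ hide only absolute constants, and a tilde also hides an absolute power of $\Lambda$.

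When the dimension is unrestricted, the following bound is known. It is the only result on coresets that our proof takes from the literature.

\begin{theorem}\cite{CLSS,CLSSS,HLW}\label{thm:free}
$N_z(k,d,\eps)=\tilde O\big(k\eps^{-2}\min\{k^{z/(z+2)},\eps^{-z}\}\big)$.
\end{theorem}

For restricted dimension, the following lower bound was given.

\begin{theorem}\cite{HHHW}\label{thm:old}
If $d=O(\eps^{-2})$, then $N_1(k,d,\eps)=\Omega(kd+k/\eps)$.
\end{theorem}

These two bounds are polynomially far apart. Geometric methods are the natural way to use a bound on $d$, but they usually lose factors $2^{O(d)}$, both in constructions and in lower bounds. In our construction every such factor is raised to a power at most $3/d$, so it becomes a constant. Our lower bounds use a power series whose coefficients do not depend on $d$.

Section \ref{sec:related} reviews earlier results and the techniques we borrow. Section \ref{sec:main} states and proves the formula. Section \ref{sec:examples} evaluates it in several regimes, and Section \ref{sec:final} lists what remains open.

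\section{Related Work}\label{sec:related}

Har-Peled and Kushal \cite{HK} gave coresets whose size is independent of $|P|$ but exponential in $d$. Feldman and Langberg \cite{FL} (for $k$-median) and Cohen-Addad, Saulpic and Schwiegelshohn \cite{CSS} (also for $k$-means) obtained size $\tilde O(kd/\eps^2)$. For $k$-median, a bound $\tilde O(k\sqrt d/\eps^2)$ appears as an intermediate step in \cite[Section 6]{Cap}. We include a short proof of it, by chaining in the manner of \cite{CLSS}, and do not claim it as new.

Cohen-Addad et al.\ \cite{CLSS} proved the lower bound $\Omega(k/\eps^2)$ in high dimension. Huang, Li and Wu \cite{HLW} and Hu, Huang, Li and Xu \cite{HHLX} proved stronger lower bounds showing the tightness of Theorem \ref{thm:free}. The instance in Theorem \ref{thm:lower}(c) follows their design. It uses the far-apart copies and clusters on coordinate axes of \cite{HLW}. As in \cite{HHLX}, each offset has a label part and a level part, and the parity of the level is tested. What we need in addition is to fit this design into a prescribed dimension and to find the size it forces there.

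Karnin and Liberty \cite{KL} built coresets for learning problems by repeated discrepancy minimization. This approach gives $\tilde O(\sqrt d/\eps)$ points for $1$-median \cite{HHHW}. Afshani and Schwiegelshohn \cite{AS} showed that $\eps^{-d/(d+1)}$ is the right order for $1$-median in constant dimension, up to logarithms.

Bourgain, Lindenstrauss and Milman \cite{BLM}, Matou\v sek \cite{Mat} and Siegel \cite{Sie} determined the rate at which zonotopes approximate zonoids. In $\R^{d+1}$ this problem has the exponent $2d/(d+3)$, with constants depending on $d$. Li, Lin and Woodruff \cite{LLW} found the same exponent for $\ell_1$ subspace sketches. Li, Wang and Woodruff \cite{LWW} showed that such sketches need nearly $\eps^{-2}$ bits already in logarithmic dimension.

Replacing a group of points by its centroid is a basic step in \cite{HK}. K{\l}opotek \cite{Klo} compared $k$-means costs before and after contracting a subset of a cluster towards its centroid, and showed that optimal partitions stay optimal. Lemma \ref{lem:width} bounds the effect of complete contractions on convex functions. Its grouping by position plus slope is Dudley's device \cite{Dud} for approximating convex bodies.

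\section{A Tight Coreset Size Formula}\label{sec:main}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that for $z\in\{1,2\}$ and all $k\ge2$, $d\ge1$ and $0<\eps\le1/2$,
\[
\Lambda^{-K}\,k\,\eps^{-\gamma}D^{z/2}\ \le\ N_z(k,d,\eps)\ \le\ \Lambda^{K}\,k\,\eps^{-\gamma}D^{z/2}.
\]
\end{theorem}

We derive it from the following two statements.

\begin{theorem}\label{thm:upper}
For all $k$, $d$ and $\eps$:
\begin{itemize}
\item[(a)] $N_z(k,d,\eps)\lesssim k\big(d\,\eps^{-2}\log(2kd/\eps)\big)^{\gamma/2}$;
\item[(b)] $N_1(k,d,\eps)\lesssim k\sqrt d\,\eps^{-2}\log(2kd/\eps)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $K_0$ such that for all $k$, $d$ and $\eps$:
\begin{itemize}
\item[(a)] $N_z(k,d,\eps)\gtrsim k/\eps$;
\item[(b)] $N_z(k,d,\eps)\gtrsim k\,\eps^{-2d/(d+3)}\Lambda^{-8}$;
\item[(c)] $N_z(k,d,\eps)\gtrsim k\,\eps^{-2}D^{z/2}\Lambda^{-20}$, provided that $D\ge K_0\Lambda^{11}$.
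\end{itemize}
\end{theorem}

To deduce Theorem \ref{thm:main}, note that $\Lambda>2$, so powers of $\Lambda$ absorb constants. The lower bound follows from Theorem \ref{thm:lower}(a,b) if $D<K_0\Lambda^{11}$, and from part (c) otherwise. The upper bound follows from Theorem \ref{thm:upper}(a) if $d\le\Lambda$. If $d>\Lambda$, then $2-\gamma\le6/(d+3)$ gives $\eps^{-2}\le e^6\eps^{-\gamma}$. In that case we use Theorem \ref{thm:upper} when $D=d$ (so that $d\le k$), and Theorem \ref{thm:free} when $D<d$.

We prove Theorem \ref{thm:upper} first. We show that the vectors of point costs all lie near one subspace of small dimension. A change of weights orthogonal to this subspace then removes many points at little expense. Put
\[
\theta=\min\{1,3/d\},\qquad\text{so that}\quad \frac{1+\theta}{2}=\frac1\gamma\quad\text{and}\quad \big(2^{O(d)}\big)^\theta=O(1).
\]
The unit ball has volume at most $(2\pi e/d)^{d/2}$, and a cube of diameter $1$ has volume $d^{-d/2}$. This gives the \emph{packing bound}: a ball of radius $\lambda\delta$ meets at most $(5\lambda+5)^d$ cubes of a grid whose cubes have diameter $\delta$.

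\paragraph{Contracting groups to their centroids.}

\begin{definition}
A function on a cube of diameter $\delta$ is \emph{$b$-regular} if it is a minimum of finitely many $C^2$ functions $G$ that satisfy $|G|\le b$, $\|\nabla G\|\le b/\delta$ and $\|\nabla^2G\|_{\rm op}\le b/\delta^2$ on the cube.
\end{definition}

\begin{lemma}\label{lem:width}
Let $X$ be a finite set of total weight $W$ in a cube $R$, and let $r>0$ be real. There is a subspace $V\subseteq\R^X$ of dimension at most $r$ such that every $b$-regular function $h$ on $R$ satisfies
\[
\min_{v\in V}\sum_{x\in X}w(x)(h(x)-v(x))^2\lesssim Wb^2r^{-\theta}.
\]
\end{lemma}

\begin{proof}
Rescale so that $b=1$ and $R$ has diameter $1$. Put $s=100r^{-1/d}$. The choice $v=0$ gives error at most $W$, and $\min\{1,r^{-3/d}\}\le r^{-\theta}$. So it suffices to achieve error $8s^3W$. For $s>1$ take $V=\{0\}$, and assume from now on that $s\le1$.

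Let $\mathcal G$ be the set of convex functions $g$ on $R$ that have a subgradient $\xi(x)$ of norm at most $2$ at every point. This set is convex. Fix $x_0\in R$. For every $1$-regular $h$, the function $\|x-x_0\|^2/2-h(x)$ belongs to $\mathcal G$.

Call a partition $\pi$ of $X$ \emph{admissible} if it has at most $(20/s)^d$ parts, each of diameter at most $s$. Let $\mu(B)$ be the weighted centroid of a part $B$. Contracting every part to its centroid decreases $\sum_x w(x)g(x)$ by
\[
J_\pi(g)=\sum_{B\in\pi}\sum_{x\in B}w(x)\big(g(x)-g(\mu(B))\big).
\]

For each $g\in\mathcal G$, some admissible $\pi$ has $J_\pi(g)\le s^2W$. To see this, take a grid of cubes of diameter $s$, and group the points $x$ by the cube that contains $x+\xi(x)$. These vectors lie in a ball of radius $3$, so there are at most $(20/s)^d$ groups. Since $\ip{x-y}{\xi(x)-\xi(y)}\ge0$, two points of one group satisfy
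\[
\|x-y\|^2+\|\xi(x)-\xi(y)\|^2\le s^2 .
\]
Fix a point $y$ in a group $B$. We have $g(x)\le g(y)+\ip{\xi(x)}{x-y}$ and $g(\mu(B))\ge g(y)+\ip{\xi(y)}{\mu(B)-y}$. Hence $B$ contributes at most $\sum_{x\in B}w(x)\ip{\xi(x)-\xi(y)}{x-y}\le s^2w(B)$, as claimed.

The quantity $J_\pi(g)$ is linear in $g$. Thus the vectors $(J_\pi(g))_\pi$, indexed by the finitely many admissible partitions, form a convex set. This set misses the open convex set of vectors whose coordinates all exceed $s^2W$. A separating hyperplane gives one probability distribution on admissible partitions with
\[
\E_\pi J_\pi(g)\le s^2W\qquad\text{for all }g\in\mathcal G .
\]

Let $\Pi_\pi$ be the orthogonal projection in $L^2(w)$ onto the functions that are affine on each part of $\pi$. For $x\in B$ the residual
\[
g(x)-g(\mu(B))-\ip{\xi(\mu(B))}{x-\mu(B)}
\]
lies in $[0,4s]$. The weighted sum of these residuals is $J_\pi(g)$, because the linear terms cancel around each centroid. Therefore $\|g-\Pi_\pi g\|_w^2\le4sJ_\pi(g)$. The operator $M=\E_\pi\Pi_\pi$ thus satisfies
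\[
0\preceq M\preceq I,\qquad \operatorname{tr}M\le(d+1)(20/s)^d,\qquad \ip{g}{(I-M)g}_w\le4s^3W .
\]
Let $V$ be spanned by $\|x-x_0\|^2$ and the eigenvectors of $M$ with eigenvalue above $1/2$. Then $\dim V\le2\operatorname{tr}M+1\le(100/s)^d=r$. Every $g\in\mathcal G$, and hence every $1$-regular $h$, has squared distance at most $8s^3W$ from $V$.
\end{proof}

\paragraph{A subspace close to all cost vectors.}
Let $P$ consist of $n\ge200k$ distinct points with positive real weights. Scale the weights so that the optimal cost is $1$. Let $A$ be an optimal set of centers, and let $W_a>0$ be the weight of the cluster of $a\in A$. Define
\[
\rho_a=(kW_a)^{-1/z},\qquad \rho(x)=\min_{a\in A}\big(\|x-a\|+\rho_a\big).
\]
The function $\rho$ is $1$-Lipschitz and bounded away from zero. Comparing each point with its own optimal center, and using $(s+t)^z\le2(s^z+t^z)$ and $\cost(C)\ge1$, we get
\begin{equation}\label{eq:anchors}
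\sum_{x\in P}w(x)\rho(x)^z\le4,\qquad
\sum_{a\in A}\Big(\frac{\dist(a,C)}{\rho_a}\Big)^z\le4k\cost(C).
\end{equation}
In particular, the set
\[
X=\{x\in P:\ w(x)\rho(x)^z\le8/n\}
\]
has at least $n/2$ points. Let $v_C=(w(x)\dist(x,C)^z)_{x\in X}$. From here on, distances in $\R^X$ are unweighted Euclidean distances.

\begin{lemma}\label{lem:subspace}
There is a subspace $U\subseteq\R^X$ of dimension at most $|X|/32$ such that for every set $C$ of at most $k$ centers
\[
\dist(v_C,U)^2\lesssim\frac1n\Big(\frac kn\Big)^\theta\cost(C).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: cubes.} We use a Whitney decomposition. Call a half-open dyadic cube small if its diameter is at most $\rho(x)$ at each of its points. The maximal small cubes partition $\R^d$. Below, $Q$ ranges over those that meet $X$, and $\delta=\delta_Q$ is the diameter of $Q$. The parent of $Q$ is not small, so
\[
\delta\le\rho\le4\delta\quad\text{on }Q.
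\]
Choose $a_Q\in A$ attaining the minimum that defines $\rho$ at some point of $Q$. Then $\rho_{a_Q}\le4\delta$, and all of $Q$ lies within $5\delta$ of $a_Q$. For any cube $R$ put $X_R=X\cap R$ and $m_R=|X_R|$. Note that
\begin{equation}\label{eq:light}
w(x)\le\frac{8}{n\delta_Q^z}\qquad(x\in X_Q).
\end{equation}

\emph{Step 2: a decomposition of the cost.} Fix a smooth nondecreasing function $\chi$ that equals $0$ on $[0,1/8]$ and $1$ on $[1/4,\infty)$. Put $F(y)=\|y\|^z\chi(\|y\|)$. Then $\|\nabla F(y)\|\lesssim(1+\|y\|)^{z-1}$, and the second and third derivatives of $F$ have operator norm $O(1)$. These constants do not depend on $d$, because $F$ is radial. Define
\[
\phi_u(x)=\min_{c\in C}u^zF\Big(\frac{x-c}{u}\Big)=\dist(x,C)^z\,\chi\Big(\frac{\dist(x,C)}{u}\Big).
\]
On $Q$, let
\[
f_Q(x)=\delta^zF\Big(\frac{x-a_Q}{\delta}\Big)+\dist(a_Q,C)^z,\qquad h_Q=\phi_\delta-f_Q.
\]
Then
\begin{equation}\label{eq:split}
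\dist(x,C)^z=f_Q(x)+h_Q(x)+\sum_{j\ge1}\big(\phi_{2^{-j}\delta}(x)-\phi_{2^{1-j}\delta}(x)\big),
\end{equation}
where only finitely many terms are nonzero at each $x$.

\emph{Step 3: the subspace.} As $C$ varies, the function on $X$ that equals $f_Q$ on each $X_Q$ stays in a fixed space $V_0$ of dimension at most $k+1$. For each $Q$, each $j\ge0$, and each dyadic subcube $R\subseteq Q$ of diameter $2^{-j}\delta_Q$ that meets $X$, apply Lemma \ref{lem:width} to $X_R$ with $r=2^{-j}m_R/200$. Extend the resulting functions by zero to $X$. Let $V$ be the sum of all these spaces and $V_0$, and let $U=\{wv:v\in V\}$. Then
\[
\dim U\le|X|/100+k+1\le|X|/32.
\]

\emph{Step 4: regularity of $h_Q$.} Put $t_Q=\dist(a_Q,C)/\delta$. Any center nearest to a point of $Q$ belongs to
\[
C_Q=\{c\in C:\ \|c-a_Q\|\le(t_Q+10)\delta\}.
\]
Define
\[
b_Q=\begin{cases}\max_{c\in C_Q}\|c-a_Q\|/\delta&\text{if }t_Q<1,\\ t_Q^{z-1}&\text{if }t_Q\ge1.\end{cases}
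\]
We claim that $h_Q$ is $O(b_Q\delta^z)$-regular. After rescaling to $\delta=1$, it is the minimum over $c\in C_Q$ of
\[
G_c(x)=F(x-c)-F(x-a_Q)-t_Q^z .
\]
If $t_Q<1$, then $t_Q^z\le b_Q\le11$, and the mean value theorem in $c$ bounds $G_c$ and its first two derivatives by $O(b_Q)$. If $t_Q\ge1$, then $\|x-c\|$ is within $15$ of $t_Q$, and $F$ equals $t_Q^z$ at radius $t_Q$. So $G_c$ and $\nabla G_c$ are $O(t_Q^{z-1})$, while the Hessian is $O(1)$. This proves the claim.

\emph{Step 5: two sums.} Put $\alpha_Q=w(X_Q)\delta_Q^z$. We show that
\begin{equation}\label{eq:sums}
\sum_Q\alpha_Qb_Q^2\lesssim\cost(C),\qquad \sum_Qb_Q^2\le2^{O(d)}k\cost(C).
\end{equation}
Since $2z-2\le z$, we have $b_Q^2\lesssim1+t_Q^z$. For $x\in X_Q$ we also have $t_Q\delta\le\dist(x,C)+5\delta$ and $\delta\le\rho(x)$. The first inequality now follows from \eqref{eq:anchors}.

For the second, consider first the cubes with $t_Q\ge1$, for which $b_Q^2\le t_Q^z$. A given $a\in A$ equals $a_Q$ for at most $2^{O(d)}$ cubes of each diameter, and these diameters are at least $\rho_a/4$. Summing a geometric series, these cubes contribute at most $2^{O(d)}\sum_a(\dist(a,C)/\rho_a)^z$, and \eqref{eq:anchors} applies.

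For the other cubes, list $A\cup C$ as $y_1,y_2,\dots$, always choosing a point farthest from those already listed. Let $e_i$ be the distance from $y_i$ to its predecessors, with $e_1=\infty$. These numbers are nonincreasing. Suppose that $t_Q<1$ and $\lambda=b_Q\delta>0$, and take $c\in C$ at distance $\lambda$ from $a_Q$. Every point of $A\cup C$ is within $\lambda/3$ of a point $y_i$ with $e_i>\lambda/3$. The two points obtained in this way for $a_Q$ and $c$ are distinct and at most $5\lambda/3$ apart. The later one, say $y_i$, therefore satisfies
\[
\lambda/3<e_i\le5\lambda/3,\qquad \|y_i-a_Q\|\le4\lambda/3.
\]
Charge $Q$ to $i$. Since $\lambda\le11\delta$, we have $b_Q\le3e_i/\delta$ and $\delta\ge e_i/19$, and $Q$ lies within $20\delta$ of $y_i$. By the packing bound and a geometric series, the sum of $b_Q^2$ over the cubes charged to $i$ is at most $2^{O(d)}$. There are at most $2k$ indices, so \eqref{eq:sums} follows.

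\emph{Step 6: the error from the functions $h_Q$.} By Lemma \ref{lem:width} and \eqref{eq:light}, the vector equal to $wh_Q$ on each $X_Q$ has squared distance
\[
\lesssim\frac1n\sum_Q\alpha_Qb_Q^2m_Q^{-\theta}
\]
from $U$. Also $m_Q\ge n\alpha_Q/8$. By H\"older's inequality and \eqref{eq:sums}, the displayed quantity is
\[
\lesssim n^{-1-\theta}\Big(\sum_Q\alpha_Qb_Q^2\Big)^{1-\theta}\Big(\sum_Qb_Q^2\Big)^\theta
\lesssim\frac1n\Big(\frac kn\Big)^\theta\cost(C).
\]
Here the factor $2^{O(d)}$ enters only through its power $\theta$.

\emph{Step 7: the error from the series.} Fix $j\ge1$, and consider a dyadic subcube $R\subseteq Q$ of diameter $u=2^{-j}\delta$. The function $\phi_u-\phi_{2u}$ vanishes on $R$ unless some $c\in C$ is within $u/2$ of $R$. In that case $3\delta/4\le\rho(c)\le17\delta/4$, so $c$ determines $\delta$ up to $O(1)$ choices. Hence there are at most $2^{O(d)}k$ such cubes $R$ in total.

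On such a cube, only centers within $3u/2$ of $R$ matter, so both $\phi_u$ and $\phi_{2u}$ are $O(u^z)$-regular. By Lemma \ref{lem:width} and \eqref{eq:light}, the $j$th term of \eqref{eq:split}, multiplied by $w$, has squared distance
\[
\lesssim\frac{2^{-2jz+j\theta}}{n^2}\sum_Rm_R^{1-\theta}
\le\frac{2^{-j}}{n^2}\,n^{1-\theta}\big(2^{O(d)}k\big)^\theta
\lesssim\frac{2^{-j}}{n}\Big(\frac kn\Big)^\theta
\]
from $U$. The sum runs over those of the cubes just described that meet $X$. The square roots of these bounds are summable in $j$, and $\cost(C)\ge1$. The triangle inequality completes the proof.
\end{proof}

\paragraph{Removing points.}
We use the partial coloring theorem of Lovett and Meka \cite[Theorem 4]{LM}. Let $v_j\in\R^m$ and $c_j\ge0$ be finitely many vectors and thresholds with $\sum_je^{-c_j^2/16}\le m/16$. Then some $\sigma\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\ip\sigma{v_j}|\le c_j\|v_j\|$ for all $j$. (Their coordinates are arbitrarily close to $\pm1$, and compactness gives this form.)

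Let $U\subseteq\R^X$ have dimension at most $|X|/32$, and let $\mathcal V_0,\dots,\mathcal V_I$ be finite nonempty sets of vectors. Apply the theorem to a basis of $U$, with thresholds zero, together with the projections of the sets $\mathcal V_i$ onto $U^\perp$. Since $|X|\ge32$, we obtain $\sigma\perp U$ with
\begin{equation}\label{eq:LM}
|\ip\sigma v|\le4\sqrt{\log(2^{i+1}|\mathcal V_i|)}\,\dist(v,U)\qquad(v\in\mathcal V_i).
\end{equation}
After possibly replacing $\sigma$ by $-\sigma$, at least $|X|/4\ge n/8$ of its coordinates equal $-1$. Change the weight of each $x\in X$ to $(1+\sigma_x)w(x)$. At most $7n/8$ points keep a positive weight, and the cost of $C$ changes by $\ip\sigma{v_C}$.

\begin{lemma}\label{lem:step}
This step can be carried out with $|\ip\sigma{v_C}|\le\eta(n)\cost(C)$ for all $C$, where
\begin{itemize}
\item[(a)] $\eta(n)=O\big(\sqrt{d\log n}\,(k/n)^{1/\gamma}\big)$; or, alternatively,
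\item[(b)] $\eta(n)=O\big((k\sqrt d\,\log n/n)^{1/2}\big)$ if $z=1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Round the coordinates of $v_C/\cost(C)\in[0,1]^X$ down to multiples of $n^{-2}$. The result is determined by the signs of the polynomials
\[
\|x-c_l\|^2-\tau\Big(\frac{j}{n^2w(x)}\Big)^{2/z}\qquad(x\in X,\ 1\le l\le k,\ 0\le j\le n^2)
\]
in the $kd+1$ real variables $(c_1,\dots,c_k,\tau)$, evaluated at $\tau=\cost(C)^{2/z}$. By Warren's theorem \cite{War}, $M$ quadratic polynomials in $r$ variables have at most $(O(M))^r$ sign patterns. So there are $\exp(O(kd\log n))$ rounded vectors.

Let $\mathcal V_0$ contain one vector $v_C/\cost(C)$ for each rounded vector, and take $U$ from Lemma \ref{lem:subspace}. For $v\in\mathcal V_0$, inequality \eqref{eq:LM} gives
\[
|\ip\sigma v|\lesssim\sqrt{kd\log n}\,\sqrt{n^{-1}(k/n)^\theta}=\sqrt{d\log n}\,(k/n)^{1/\gamma}.
\]
Two vectors with the same rounding differ by at most $1/n$ in $\ell_1$, which is within this bound.

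(b) Let $a(x)\in A$ attain the minimum defining $\rho(x)$, and put
\[
H_C(x)=\dist(x,C)-\dist(a(x),C),\qquad\text{so that }|H_C(x)|\le\rho(x).
\]
Let $U$ be spanned by the at most $k$ vectors $w\mathbf 1_{\{a(x)=a\}}$. Then $\ip\sigma{v_C}=\ip\sigma{wH_C}$ whenever $\sigma\perp U$.

For $0\le i\le I=\lceil\log_2n\rceil$, put $\beta=2^{-i}$ and round $C$ to a set $C_i$ as follows. Write each center as $c=y_0+ru$, where $y_0$ is a point of $Z=X\cup A$ nearest to $c$, $r\ge0$, and $\|u\|=1$. First round $r$ down to an element $r'$ of
\[
\{j\beta\rho(x):\ x\in X,\ j=0,1,\dots,3/\beta^2\},
\]
and put $c'=y_0+r'u$. The point $y_0$ is still nearest to $c'$. Then replace $u$ by a unit vector $u'$ from a net, depending on $y_0$ and $i$, such that
\[
|\ip{u-u'}{y-y_0}|\le\beta\|y-y_0\|\qquad(y\in Z).
\]
A volume argument gives such a net of size $(3/\beta)^d$. The dual Sudakov inequality \cite{PT} says that, for any seminorm $\|\cdot\|_*$, the unit sphere has a $\beta$-net of log-size $O((\E\|g\|_*/\beta)^2)$, where $g$ is standard Gaussian. Here this is $O(\beta^{-2}\log n)$. Thus $C_i$ ranges over a family of log-size $O(k\min\{4^i,d\}\log n)$.

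We claim that
\begin{equation}\label{eq:round}
|H_C(x)-H_{C_i}(x)|\lesssim\beta\big(\dist(x,C)+\rho(x)\big).
\end{equation}
This is immediate if $\dist(x,C)\ge\rho(x)/\beta$. Otherwise let $y\in\{x,a(x)\}$, so that $\dist(y,C)<2\rho(x)/\beta$. In the first rounding, each center either moves by at most $\beta\rho(x)$ or stays at distance at least $3\rho(x)/\beta$ from $Z$. Hence $\dist(y,C)$ changes by at most $\beta\rho(x)$. The second rounding changes $\|y-c'\|^2$ by at most $2\beta r'\|y-y_0\|\le4\beta\|y-c'\|^2$, so it changes $\|y-c'\|$ by at most $4\beta\|y-c'\|$. This proves \eqref{eq:round}.

By \eqref{eq:anchors} and \eqref{eq:round}, the vector $w(H_C-H_{C_i})$ has $\ell_1$ norm $O(2^{-i}\cost(C))$. Its entries are at most $16/n$ in absolute value, so its squared Euclidean norm is $O(2^{-i}\cost(C)/n)$. Similarly $\|wH_{C_0}\|^2\lesssim1/n$.

Let $\mathcal V_0$ consist of all vectors $wH_{C_0}$, and let $\mathcal V_i$ consist of all vectors $w(H_{C_i}-H_{C_{i-1}})$. Telescoping and \eqref{eq:LM} give
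\[
\frac{|\ip\sigma{v_C}|}{\cost(C)}\lesssim\frac1n+\sqrt{\frac{k\log n}{n}}\sum_{i=0}^I\sqrt{2^{-i}\min\{4^i,d\}}
\lesssim d^{1/4}\sqrt{\frac{k\log n}{n}}.
\]
\end{proof}

To prove Theorem \ref{thm:upper}, let $N$ be the claimed bound multiplied by a large absolute constant. Apply Lemma \ref{lem:step} repeatedly until at most $N$ points remain. Read backwards, the sizes at which it is applied exceed $N,(8/7)N,(8/7)^2N,\dots$. In both cases $\eta(n)$ is a multiple of $\sqrt{\log n}\,n^{-s}$ with $1/2\le s\le1$, so the relative errors sum to $O(\eta(N))$. This sum is at most $\eps/2$ if the constant is large enough. The accumulated factor therefore lies in $[1-\eps,1+\eps]$, and Theorem \ref{thm:upper} is proved.

\paragraph{Lower bounds: the line.}
We turn to Theorem \ref{thm:lower}. We always have $N_z\ge k$, since a coreset of $k+1$ distinct points must keep all of them.

Part (a) is proved in \cite{HHHW} for $z=1$, and we give a short version for both values of $z$. We may assume that $L=\lfloor1/(8\eps)\rfloor\ge1$. Put $\kappa=\lfloor k/2\rfloor$ and $R=32L$. On a line, take far-apart origins $o_1,\dots,o_\kappa$ and points $o_i+R^j$ of weight $R^{-jz}$ for $1\le j\le L$. Scaling makes these weights integral. The origins, used as centers, have cost $\kappa L$.

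A coreset with at most $\kappa L/2$ points misses a point in at least half of the $\kappa$ copies. Add a center at one missing point in each such copy. The true cost drops by at least $\kappa/2$. Each coreset point keeps at least a fraction $1-1/R$ of its distance, so the coreset cost drops by at most $(2/R)\cdot2\kappa L=\kappa/8$. But the two drops differ by at most $2\eps\kappa L\le\kappa/4$. This contradiction proves (a).

\paragraph{Lower bounds: distant centers.}
Parts (b) and (c) share the following setting. Let $G$ be a finite set of unit-weight points of norm at most $T$, and let $A_0$ be a fixed finite set of centers. Let $P$ consist of $\kappa$ translates of $G$, placed sufficiently far apart in terms of $G$, $T$, $A_0$, $\kappa$ and $\eps$. We describe each copy in its own coordinates. Given an $\eps$-coreset of $P$, let $\Delta_i(x)$ be the coreset weight of $x$ in copy $i$, minus $1$. Thus $\Delta_i(x)=-1$ at every discarded point.

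A \emph{test} with $\ell$ directions is a function
\[
f(x)=\max_{1\le j\le\ell}\ip{u_j}{x-x_0},\qquad \|u_j\|=1,\quad\|x_0\|\le T.
\]

\begin{lemma}\label{lem:tests}
Declare $\kappa'\ge1$ of the copies active, and suppose that $\kappa'\ell+(\kappa-\kappa')|A_0|\le k$. For each active copy $i$, choose two tests $f_i,f_i'$ with $\ell$ directions. Put $M=\kappa'|G|+(\kappa-\kappa')T^{-z}\cost(G,A_0)$. Then
\[
\Big|\sum_{i\text{ active}}\ \sum_{x\in G}\Delta_i(x)\big(f_i(x)-f_i'(x)\big)\Big|\lesssim\eps\,TM\log^2(|P|/\eps).
\]
\end{lemma}

\begin{proof}
Sending a single center to infinity shows that the coreset has total weight at most $(1+\eps)|P|$. Hence $\sum_{i,x}|\Delta_i(x)|\le3|P|$.

For a test $f$ and $\tau>0$, place centers at $x_0+(2T/\tau)u_j$. The cost of a point $x\in G$ is then $(2T/\tau)^z\Psi_{f,x}(\tau)$, where
\[
\Psi_{f,x}(\tau)=\Big(1-\frac{f(x)}{T}\tau+\frac{\|x-x_0\|^2}{4T^2}\tau^2\Big)^{z/2}.
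\]
Since $|f(x)|\le\|x-x_0\|\le2T$, the quadratic equals $(1-\zeta\tau)(1-\bar\zeta\tau)$ for some complex $\zeta$ with $|\zeta|\le1$. So $\Psi_{f,x}$ is analytic in the open unit disc, is bounded there by $4$, and equals $1$ at zero. Put
\[
\Phi(\tau)=\sum_{i\text{ active}}\ \sum_{x\in G}\Delta_i(x)\big(\Psi_{f_i,x}(\tau)-\Psi_{f'_i,x}(\tau)\big).
\]
Then $\Phi(0)=0$, and $|\Phi|\le24|P|$ in the disc.

For $\eps/|P|\le\tau\le1/2$, form two sets of at most $k$ centers. Both use $A_0$ in each inactive copy. In the active copies, one uses the centers of the tests $f_i$, and the other uses those of the tests $f_i'$. The copies are far enough apart that each is served by its own centers. Subtracting the two coreset errors cancels the inactive copies and gives $|\Phi(\tau)|\le8\eps M$. For $0\le\tau\le\eps/|P|$, the Schwarz lemma gives $|\Phi(\tau)|\le24\eps$.

By Cauchy's estimates, the Taylor polynomial of $\Phi$ of degree $J=\lceil\log_2(|P|/\eps)\rceil$ is within $24\eps$ of $\Phi$ on $[0,1/2]$. As $M\ge1$, this polynomial is $O(\eps M)$ there. Markov's inequality bounds the derivative of a degree-$J$ polynomial on $[0,1/2]$ by $4J^2$ times its maximum modulus on that interval. Hence $|\Phi'(0)|\lesssim\eps MJ^2$. Finally, $\Phi'(0)$ is $-z/(2T)$ times the sum in the statement.
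\end{proof}

\paragraph{Lower bounds: the exponent of $\eps$.}

\begin{lemma}\label{lem:base}
For all integers $p,q\ge1$ there is a set $Y$ of $q$ points in the unit ball of $\R^p$ with the following property. For each $\Delta\in\R^Y$ there are a unit vector $v$ and $b\in[-1,1]$ such that
\[
\Big|\sum_{y\in Y}\Delta(y)\big(|\ip vy+b|-|\ip vy-b|\big)\Big|\gtrsim\frac{q^{-3/(2p)}}{\sqrt p\,\log(4q)}\,\|\Delta\|.
\]
\end{lemma}

\begin{proof}
Put $s=q^{-1/p}/4$. By volume, the ball of radius $1/4$ around $(1/2,0,\dots,0)$ contains an $s$-separated set $Y$ of $q$ points. The set $\bar Y=Y\cup(-Y)$ is also $s$-separated. Extend $\Delta$ to an odd function on $\bar Y$, and put
\[
\hat y=\frac{(y,1)}{\sqrt{1+\|y\|^2}},\qquad \hat\Delta(y)=\Delta(y)\sqrt{1+\|y\|^2}.
\]
For arbitrary $(v,b)\in\R^{p+1}$, the sum in the statement equals
\[
\Sigma(v,b)=\sum_{y\in\bar Y}\hat\Delta(y)\,|\ip{(v,b)}{\hat y}|.
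\]

Let $(v,b)$ be standard Gaussian. For two standard normal variables with correlation $t$, the expected product of their absolute values is given by the classical formula
\[
\frac2\pi\Big(\sqrt{1-t^2}+t\arcsin t\Big)=\sum_{j\ge0}c_jt^{2j}.
\]
The second derivative of this function is $\frac2\pi(1-t^2)^{-1/2}$. Therefore all $c_j$ are positive, and $c_j\gtrsim j^{-5/2}$ for $j\ge1$. We obtain
\[
\E\,\Sigma^2=\sum_{j\ge0}c_j\,\hat\Delta^{\mathsf T}K_j\hat\Delta,\qquad K_j(y,y')=\ip{\hat y}{\hat y'}^{2j}.
\]
Each $K_j$ is positive semidefinite with unit diagonal. For $y\ne y'$,
\[
1-\ip{\hat y}{\hat y'}^2\ge\frac{\|y-y'\|^2}{(1+\|y\|^2)(1+\|y'\|^2)}\ge\frac{s^2}4 .
\]
So for $j\ge j_0=\lceil4s^{-2}\log(4q)\rceil$, the off-diagonal entries are at most $1/(4q)$, and $K_j\succeq I/2$. It follows that $\E\,\Sigma^2\gtrsim j_0^{-3/2}\|\Delta\|^2$.

Clipping $b$ to $[-\|v\|,\|v\|]$ does not change $\Sigma(v,b)$, and $\Sigma$ is positively homogeneous. Since $\E\|v\|^2=p$, the maximum of $\Sigma^2$ over $\|v\|=1$ and $|b|\le1$ is at least $\E\,\Sigma^2/p$.
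\end{proof}

To prove Theorem \ref{thm:lower}(b), put
\[
p=\min\{d,\lceil\Lambda\rceil\},\qquad q=\Big\lfloor\Big(\frac{c}{\eps\Lambda^4}\Big)^{2p/(p+3)}\Big\rfloor,
\]
where $c>0$ is a small absolute constant. If $q=0$, the bound $N_z\ge k$ suffices. Otherwise take $G=Y$ from Lemma \ref{lem:base}, $T=1$, $A_0=\{0\}$, and $\kappa=\lfloor k/2\rfloor$ copies, all active.

Suppose that a coreset has at most $|P|/4$ points. Then at least half of the copies have $\|\Delta_i\|^2\ge q/2$. For each copy take $v,b$ from Lemma \ref{lem:base}. The functions $|\ip vx\pm b|$ are tests with two directions. Order them so that every copy contributes a nonnegative amount to the sum in Lemma \ref{lem:tests}. Since $q\le\eps^{-2}$, we get
\[
\kappa\,\frac{q^{1/2-3/(2p)}}{\Lambda^{3/2}}\lesssim\eps\,\kappa q\,\Lambda^2.
\]
Thus $q^{(p+3)/(2p)}\gtrsim1/(\eps\Lambda^4)$, which is false for small $c$. Hence
\[
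N_z>\kappa q/4\gtrsim k\,\eps^{-2p/(p+3)}\Lambda^{-8}.
\]
If $p<d$, then $p\ge\log(1/\eps)$, and so $\eps^{-2p/(p+3)}\ge e^{-6}\eps^{-2}$. This proves (b).

\paragraph{Lower bounds: the factor $D^{z/2}$.}
For a small absolute constant $c>0$, put
\[
m=\lfloor cD/\Lambda^{10}\rfloor,\qquad q=\lfloor\eps^{-2}/D\rfloor\ge1,\qquad p=\lfloor3\log_2q\rfloor+1,
\]
\[
\kappa=\Big\lfloor\frac{k}{2m}\Big\rfloor,\qquad \kappa'=\Big\lceil\frac{\kappa}{m^{z/2}}\Big\rceil,\qquad L=\Big\lfloor\frac{k}{4\kappa'}\Big\rfloor.
\]
We choose $K_0$ after $c$, so that $m$ is at least a large constant times $\Lambda$. Since $m\le D/4$, we have $m^{1+z/2}\le k/8$. Consequently
\[
\kappa\ge m^{z/2},\qquad \kappa m\ge k/4,\qquad \kappa'\le k/m^{1+z/2},\qquad L\gtrsim m^{1+z/2}.
\]

Choose unit vectors $u_1,\dots,u_L\in\R^{p'}$ with pairwise inner products at most $1/2$. Normalized random sign vectors achieve this with $p'=O(\log k)$. Choose a set $Y\subseteq\{0,1\}^p$ of $q$ vectors such that any four or fewer are linearly independent over $\mathbb F_2$. A greedy choice works, because at most $q^3<2^p$ vectors are forbidden at any step. With $\mathbf e_j$ the standard basis of $\R^m$, define
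\[
G=\{(\sqrt m\,\mathbf e_j,\ y,\ u_l):\ 1\le j\le m,\ y\in Y,\ 1\le l\le L\}\subset\R^{m+p+p'}.
\]
As $p+p'=O(\Lambda)$, we have $p+p'\le m$. So $G$ fits in $\R^d$, and we may take $T=2\sqrt m$. Let $A_0$ consist of the $m$ points $(\sqrt m\,\mathbf e_j,0,0)$, so that $\cost(G,A_0)\le(p+1)|G|$. The dataset $P$ formed by $\kappa$ copies of $G$ satisfies $|P|\le k^2\eps^{-2}$ and
\begin{equation}\label{eq:size}
|P|=\kappa mLq\gtrsim km^{1+z/2}q\gtrsim k\,\eps^{-2}D^{z/2}\Lambda^{-20}.
\end{equation}

Suppose that a coreset has at most $|P|/4$ points. Declare active the $\kappa'$ copies with the fewest coreset points. A \emph{block} consists of the $q$ points of one active copy that share the indices $j$ and $l$. Write $\Delta_B\in\R^Y$ for the weight changes on a block $B$. At least half of the $\kappa'mL$ blocks have $\|\Delta_B\|^2\ge q/2$.

Let $v$ be uniform in $\{0,1\}^p$. The signs $(-1)^{\ip vy}$, for $y\in Y$, are uniform and four-wise independent. Hence $Z_B=\sum_y\Delta_B(y)(-1)^{\ip vy}$ has mean zero, variance $\|\Delta_B\|^2$, and fourth moment at most $3\|\Delta_B\|^4$. H\"older's inequality gives $\E|Z_B|\ge\|\Delta_B\|/\sqrt3$. A variable $Z$ of mean zero satisfies $\E|Z-t|\ge\E|Z|/2$ for every constant $t$. Therefore some $v\in\{0,1\}^p$ has
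\[
\sum_B\Big|\sum_y\Delta_B(y)\,\mathbf 1\{\ip vy\text{ is odd}\}\Big|\gtrsim\kappa'mL\sqrt q.
\]
On $\{0,\dots,p\}$, the indicator of the odd numbers equals $\sum_{b=1}^p\lambda_b\min\{\cdot,b\}$ with $|\lambda_b|\le2$, as one sees by matching successive slopes. So some $b\in\{1,\dots,p\}$ satisfies
\begin{equation}\label{eq:blocks}
\sum_B\Big|\sum_y\Delta_B(y)\min\{\ip vy,b\}\Big|\gtrsim\frac{\kappa'mL\sqrt q}{p}.
\end{equation}

We now realize the left side of \eqref{eq:blocks} by tests. In an active copy, let $s_{jl}\in\{\pm1\}$ be the sign of the inner sum for block $(j,l)$. Let $f$ be the test with $x_0=0$ and the $2L$ directions
\[
\frac1\nu\Big(\omega\,\frac{b}{\sqrt m}\sum_{j=1}^ms_{jl}\mathbf e_j,\ \ \omega v,\ \ 4p\,u_l\Big),\qquad 1\le l\le L,\quad\omega=\pm1.
\]
Here $\nu=(b^2+\|v\|^2+16p^2)^{1/2}\le5p$, so these are unit vectors. At the point with indices $(j,y,l)$, a direction with a different label gives at most $(b+p+2p)/\nu\le4p/\nu$. Hence at this point
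\[
f=\frac{4p+|\ip vy+bs_{jl}|}{\nu}.
\]
Define $f'$ in the same way with all signs $s_{jl}$ reversed. Then
\[
f-f'=\frac{2s_{jl}}{\nu}\min\{\ip vy,b\}.
\]

We have $2L\kappa'+\kappa m\le k$, so Lemma \ref{lem:tests} applies. Since $\kappa T^{-z}\le\kappa'$, it applies with $M\le(p+2)\kappa'mLq$. Together with \eqref{eq:blocks} it gives
\[
\frac{\kappa'mL\sqrt q}{p^2}\lesssim\eps\sqrt m\cdot p\,\kappa'mLq\cdot\Lambda^2 .
\]
Thus $1\lesssim\eps\sqrt{mq}\,\Lambda^5\le\sqrt c$, with an implied constant independent of $c$. This is false for small $c$. So every coreset has more than $|P|/4$ points, and \eqref{eq:size} gives Theorem \ref{thm:lower}(c). The proof of Theorem \ref{thm:main} is complete.

\section{Examples}\label{sec:examples}

Take $k=\lceil\eps^{-4}\rceil$ and let $\eps\to0$. Up to powers of $\log(1/\eps)$, Theorem \ref{thm:main} gives the following sizes, with dimensions rounded to integers.

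\begin{center}
\begin{tabular}{lll}
dimension $d$ & $k$-median & $k$-means\\ \hline
$3$ & $k\eps^{-1}$ & $k\eps^{-1}$\\
$\sqrt{\log(1/\eps)}$ & $k\eps^{-2}e^{-6d}$ & $k\eps^{-2}e^{-6d}$\\
$\log(1/\eps)$ & $k\eps^{-2}$ & $k\eps^{-2}$\\
$\eps^{-1}$ & $k\eps^{-5/2}$ & $k\eps^{-3}$\\
$\eps^{-2}$ or more & $k\eps^{-3}$ & $k\eps^{-4}$
\end{tabular}
\end{center}

The second row shows why the constants must be controlled. The whole gain over $k\eps^{-2}$ is $e^{6d}$, so an unspecified factor $2^{O(d)}$ in either bound would leave it undetermined. More generally, when $k$ is polynomial in $1/\eps$, the size beats $k\eps^{-2}$ by more than every power of $\log(1/\eps)$ exactly when $d=o(\log(1/\eps)/\log\log(1/\eps))$.

In the fourth row, Theorem \ref{thm:old} gives only $\Omega(k/\eps)$, and Theorem \ref{thm:free} gives the entries of the last row. The true sizes differ from both by powers of $\eps$.

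\section{Final Remarks}\label{sec:final}

The dimension affects the size of a coreset in two ways. Up to about $\log(1/\eps)$, it raises the exponent of $1/\eps$ from $1$ to $2$, in the same way for both objectives. After that it multiplies the size by $d^{z/2}$, until $d$ reaches $\min\{k^{2/(z+2)},\eps^{-2}\}$.

The logarithmic factors in our lower bounds have not been optimized, and their exact power remains open. The lower bounds concern weighted subsets of the input, and summaries that use other points may be smaller. The upper bounds concern size only, and we make no claim about running time. Powers $z>2$ need a different analysis, since Lemma \ref{lem:subspace} uses $2z-2\le z$.

\end{document}
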